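\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathsf H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[The critical ensemble size of the EnKF]{The critical ensemble size of the perturbed-observation ensemble Kalman filter for linear dynamic inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
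In a dynamic inverse problem, a fixed parameter in $\R^d$ is observed through a forward operator that changes at every step. For large $d$, we determine how many members $J$ the ensemble Kalman filter with perturbed observations needs in order to learn the parameter at the statistical rate. The operators are linear, bounded and independent of the noise, and their long-run information matrix is positive definite. A full-rank ensemble turns out to be insufficient. There is a universal constant $\kappa_*=2.81\ldots$ such that, for each $\delta>0$ and all large $d$, the squared error after $t$ steps is almost surely at most $t^{-1+o(1)}$ if $J\ge(\kappa_*+\delta)d$. If $d<J\le(\kappa_*-\delta)d$, it exceeds the ensemble variance by a power of $t$. In the limit of large dimension we compute the convergence exponent below the threshold, the loss of efficiency above it, and the inflation that restores the rate, all from one explicit infinite matrix. The same constant marks the onset of exponential divergence of the ensemble Kalman--Bucy filter for a fully observed, isotropically unstable linear signal without model noise.
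\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The first decision made by a user of the ensemble Kalman filter (EnKF) \cite{Ev94,BLE98}, or of ensemble Kalman inversion (EKI) \cite{ILS13}, is the size of the ensemble. If it is too small, the ensemble contracts faster than the error and the filter loses the truth. One cause is that $J\le d$ members cannot span $\R^d$. A second cause, known as \emph{inbreeding} \cite{HM98,vL99}, is that the gain is estimated from the very members that it updates. In this work we quantify the long-time effect of inbreeding for parameter estimation from a stream of linear observations. We show that it produces a sharp transition at an ensemble size well above the dimension.

\subsection{Preliminaries}
For an ensemble $z_t^{(1)},\dots,z_t^{(J)}\in\R^d$ we put $N=J-1$ and
\[
\bar z_t=\frac1J\sum_{j=1}^Jz_t^{(j)},\qquad C_t=\frac1N\sum_{j=1}^J(z_t^{(j)}-\bar z_t)(z_t^{(j)}-\bar z_t)^\top .
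\]
The classical EnKF builds a Kalman gain from $C_t$ and presents each member with its own randomly perturbed copy of the data.

Our starting point is the work of Weissmann, Chada and Tong \cite{WCT24}, who introduced EKI for time-dependent forward operators. For a regularized scheme with unperturbed data they bound the expected excess loss by $\mathcal O(t^{-\lambda}\log^2t)$, with some $\lambda<1$, for ergodic and periodic operators. The ensemble has only to be large enough for the initial covariance to be nonsingular. They also formulate a version with perturbed observations, but do not analyze it. This suggests two questions. Can an exponent below one be a real feature of an ensemble method? And does the ensemble size matter once the covariance has full rank?

Several lines of work bear on these questions. The sampling bias of the covariance is studied in \cite{vL99,FB07}, and sufficient ensemble sizes are given in \cite{MT18,AS24}. For static linear problems in continuous time, \cite{BSWW19} proves ensemble collapse at fixed $J$, and convergence under variance inflation. In dimension one, the stability of the error is analyzed in detail in \cite{BDKR19,DH23}, including estimates of Lyapunov exponents. In several dimensions, the stochastic Riccati equation for the covariance is studied in \cite{BD19,BD23} and, in discrete time, in \cite{DNR26}. A rigorous example of divergence, for a specially constructed nonlinear model, is given in \cite{KMT15}. To our knowledge, the literature contains no sharp threshold in $J/d$ for a full-rank ensemble.

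\subsection{Problem formulation}
As in \cite{WCT24}, a ground truth $z_*\in\R^d$ generates the data
\begin{equation}\label{eq:model}
u_t=S_tz_*+w_t,\qquad S_t\in\R^{p\times d},
\end{equation}
where the $w_t\sim\mathcal N(0,\Gamma)$ are independent and $\Gamma\succ0$. Each observation is used once, and the aim is to recover $z_*$ itself.

\begin{example}[Darcy flow, after \cite{WCT24}]
Let $z$ be the vector of coefficients of a source term in a finite basis, and let $S_tz$ be the resulting Darcy pressure at the sensors that are active at time $t$. The sensors may be placed independently, may visit subdomains in turn, or may follow an ergodic process.
\end{example}

\subsection{Model assumptions}
\begin{assumption}\label{ass}
The sequence $(S_t)$ is independent of the noise and of the perturbations used by the filter. Almost surely $\sup_t\|S_t\|<\infty$ and
\[
\frac1T\sum_{t=1}^TS_t^\top\Gamma^{-1}S_t\longrightarrow A\succ0 .
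\]
The initial ensemble is deterministic and $C_1\succ0$. In particular $J>d$.
\end{assumption}
This covers bounded i.i.d., stationary ergodic and periodic operators whose average information is positive definite. No mixing rate is needed. We write $\|z\|_A^2=z^\top Az$. The benchmark is the exact Kalman filter, whose mean squared error in this norm, given $(S_t)$, is asymptotic to $d/t$.

\subsection{Our contributions}
The following results hold for all sufficiently large $d$. The first three are under Assumption~\ref{ass}.
\begin{itemize}
\item We identify the almost sure convergence exponent of the EnKF, up to an error that vanishes as $d\to\infty$. It depends only on $d/J$ and on the inflation.
\item Without inflation, the statistical rate is lost at $J/d=\kappa_*=2.81\ldots$. Inflating the covariance by $(1+1/t)^\beta$ with $\beta>1$ restores it for every $J>d$.
\item Above the threshold, we compute the factor by which the squared error exceeds $d/t$ at most times, in the sense of logarithmic density.
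\item For a fully observed, isotropically unstable linear signal without model noise, the ensemble Kalman--Bucy filter diverges exponentially below the same threshold.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:alg} states the algorithm and the results. Section~\ref{sec:bounds} controls the ensemble and reduces the problem to a diffusion in logarithmic time. Section~\ref{sec:main} analyzes that diffusion in high dimension and proves the theorems. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} concludes.

\section{The ensemble Kalman filter with dynamic forward operator}\label{sec:alg}
We study Algorithm~\ref{alg}. For $\beta=0$ it is the standard EnKF for \eqref{eq:model}. In contrast to the scheme analyzed in \cite{WCT24}, it has perturbed observations, the full Kalman gain and no Tikhonov term.

\begin{algorithm}[htb]
\caption{EnKF with perturbed observations}\label{alg}
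\begin{algorithmic}[1]
\State \textbf{Input:} ensemble $z_1^{(1)},\dots,z_1^{(J)}$ and inflation exponent $\beta\ge0$.
\For{$t=1,2,\dots$}
\State $K_t=C_tS_{t+1}^\top(S_{t+1}C_tS_{t+1}^\top+\Gamma)^{-1}$,
\State draw independent $w_{t+1}^{(j)}\sim\mathcal N(0,\Gamma)$, $j=1,\dots,J$,
\State $\tilde z^{(j)}=z_t^{(j)}+K_t\big(u_{t+1}+w_{t+1}^{(j)}-S_{t+1}z_t^{(j)}\big)$, and $\bar z_{t+1}=\frac1J\sum_j\tilde z^{(j)}$,
\State $z_{t+1}^{(j)}=\bar z_{t+1}+(1+1/t)^{\beta/2}(\tilde z^{(j)}-\bar z_{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main result}
For $\gamma\in[0,1]$ let $q=\sqrt{\gamma/(1+\gamma)}$ and consider the matrix
\begin{equation}\label{eq:H}
\HH_{jk}=k\,\delta_{jk}+2q^{|j-k|},\qquad j,k=0,1,2,\dots,
\end{equation}
with $0^0=1$. It is a bounded perturbation of $\diag(k)$, so it is self-adjoint on $\ell^2$ with discrete spectrum. Let $\theta=\theta(\gamma)$ be its smallest eigenvalue, and put
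\begin{equation}\label{eq:lambda}
\zeta=\frac{1+\gamma}{1+\beta},\qquad \lambda=\frac{\theta}{\zeta},\qquad
\mathcal E=\frac1\zeta\sum_{k\ge0}(k+1+\gamma)\,q^k\,\big[(\HH-\zeta)^{-1}\big]_{k0},
\end{equation}
where $\mathcal E$ is defined when $\lambda>1$. These quantities are continuous in $\gamma$, because the perturbation is norm-continuous. In the statements below they are evaluated at $\gamma=d/J$.

\begin{thm}[convergence exponent]\label{thm:rate}
For $\beta\ge0$ and $\varepsilon>0$ there is $d_0=d_0(\beta,\varepsilon)$ such that the following holds under Assumption~\ref{ass} whenever $J>d\ge d_0$. Almost surely $\tr(AC_t)=\mathcal O(t^{-1}\log^2t)$, and every limit point as $t\to\infty$ of
\[
\frac{\log\big(1+t\,\|\bar z_t-z_*\|_A^2\big)}{\log t}
\]
lies in $[(1-\lambda-\varepsilon)_+,\,(1-\lambda+\varepsilon)_+]$.
\end{thm}

\begin{cor}[critical ensemble size]\label{cor:crit}
The equation $\theta(\gamma)=1+\gamma$ has a unique solution $\gamma_*\in[0,1]$, and $\kappa_*=1/\gamma_*$ lies in $(2.81,2.82)$. Let Assumption~\ref{ass} hold, let $\delta>0$, and let $d$ be large enough in terms of $\delta$ and $\beta$. Then, almost surely:
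\begin{itemize}
\item[(i)] if $\beta=0$ and $J\ge(\kappa_*+\delta)d$, then $\|\bar z_t-z_*\|_A^2\le t^{-1+o(1)}$;
\item[(ii)] if $\beta=0$ and $d<J\le(\kappa_*-\delta)d$, then $\bar z_t\to z_*$, but for some $c=c(\delta)>0$ and all large $t$,
\[
\|\bar z_t-z_*\|_A^2\ge t^{c}\max\{t^{-1},\tr(AC_t)\};
\]
\item[(iii)] if $\beta>1$, then $\|\bar z_t-z_*\|_A^2\le t^{-1+o(1)}$ for every $J>d$.
\end{itemize}
\end{cor}

The upper logarithmic density of a set $D\subset\mathbb N$ is $\limsup_{T}(\log T)^{-1}\sum_{t\in D,\,t\le T}t^{-1}$.

\begin{thm}[efficiency]\label{thm:eff}
For $\beta\ge0$ and $\varepsilon>0$ there is $d_0=d_0(\beta,\varepsilon)$ such that the following holds under Assumption~\ref{ass} whenever $J>d\ge d_0$ and $\lambda\ge1+\varepsilon$. Almost surely
\[
\Big|\frac td\,\|\bar z_t-z_*\|_A^2-\mathcal E\Big|\le\varepsilon,\qquad\Big|\frac td\,\tr(AC_t)-\frac1\zeta\Big|\le\varepsilon
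\]
for all $t$ outside a set of upper logarithmic density at most $\varepsilon$. Moreover, for fixed $\beta$, $\mathcal E\to\infty$ as $\lambda\downarrow1$.
\end{thm}

The last result concerns state estimation. Let $a>0$ and consider the signal $dz_s=az_s\,ds$ in $\R^d$, observed through $du_s=z_s\,ds+dB_s$. The ensemble Kalman--Bucy filter with perturbed observations \cite{BD23} is
\[
dz^{(j)}_s=az_s^{(j)}ds+C_s\big(du_s+dB_s^{(j)}-z_s^{(j)}ds\big).
\]
The standard Brownian motions $B,B^{(1)},\dots,B^{(J)}$ and the nondegenerate Gaussian vector $z_0$ are independent. The initial ensemble is deterministic with $C_0\succ0$.

\begin{thm}[exponential divergence]\label{thm:kb}
Let $\lambda$ be given by \eqref{eq:lambda} with $\beta=0$. For $\varepsilon>0$ and $J>d\ge d_0(\varepsilon)$ we have $\sup_s\E\tr C_s<\infty$, and almost surely every limit point of $(2as)^{-1}\log(1+|\bar z_s-z_s|^2)$ as $s\to\infty$ lies in $[(1-\lambda-\varepsilon)_+,(1-\lambda+\varepsilon)_+]$. In particular, for $\delta>0$ and $d\ge d_0(\delta)$, the error grows exponentially if $J\le(\kappa_*-\delta)d$, and does not if $J\ge(\kappa_*+\delta)d$.
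\end{thm}

\begin{remark}
In all statements time tends to infinity with $d$ and $J$ fixed. The number $d_0$ does not depend on the operators, the noise covariance or the initial ensemble, but our proof does not make it explicit. Whether the statistical rate holds at the critical ratio itself is not decided.
\end{remark}

\section{Ensemble collapse and moment bounds}\label{sec:bounds}
In this section $J>d\ge28$ are fixed. We condition on $(S_t)$ and treat it as deterministic. Constants $c$ may depend on $(S_t)$, $d$, $J$, $p$ and $\beta$. After an affine change of variables, $\Gamma=I$, $A=I$ and $z_*=0$. We write $A_t=S_t^\top S_t$, and $\F_t$ for the $\sigma$-field generated by the noise and the perturbations up to time $t$.

Express the deviations $N^{-1/2}(z_t^{(j)}-\bar z_t)$ in an orthonormal basis of $(1,\dots,1)^\perp\subset\R^J$. This gives $E_t\in\R^{d\times N}$ with $C_t=E_tE_t^\top$. Since $I-K_tS_{t+1}=(I+C_tA_{t+1})^{-1}$ and $K_t=(I+C_tA_{t+1})^{-1}C_tS_{t+1}^\top$, we have
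\begin{equation}\label{eq:rec}
\begin{aligned}
E_{t+1}&=(1+1/t)^{\beta/2}(I+C_tA_{t+1})^{-1}\big(E_t+N^{-1/2}C_tS_{t+1}^\top Z_{t+1}\big),\\
\bar z_{t+1}&=(I+C_tA_{t+1})^{-1}\big(\bar z_t+C_tS_{t+1}^\top\eta_{t+1}\big).
\end{aligned}
\end{equation}
Here the $Z_t\in\R^{p\times N}$ are standard Gaussian, $\eta_t\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=1+1/J$, and all of them are independent. Almost surely $C_t\succ0$ for all $t$, since by induction $\det C_{t+1}$ is a polynomial in $Z_{t+1}$ that does not vanish at $0$. Put
\[
X_t=\sqrt t\,E_t,\qquad V_t=X_tX_t^\top=tC_t,\qquad\chi_t=\tr V_t .
\]

\begin{lem}[Ensemble collapse]\label{lem:mom}
Almost surely $\chi_t=\mathcal O(\log^2t)$ and $\sum_{t\le T}\chi_t^4/t=\mathcal O(\log T)$.
\end{lem}
\begin{proof}
By \eqref{eq:rec}, $\E[C_{t+1}\mid\F_t]=(1+1/t)^\beta\mathcal R(C_t)$, where $\mathcal R(C)=(C^{-1}+A_{t+1})^{-1}$. This map is monotone and concave, and $\mathcal R(xC)\preceq x\mathcal R(C)$ for $x\ge1$. Jensen's inequality and induction give
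\begin{equation}\label{eq:first}
\E[C_t\mid\F_i]\preceq(t/i)^\beta\big(C_i^{-1}+A_{i+1}+\dots+A_t\big)^{-1}.
\end{equation}
Fix a unit vector $e$ and let $c_t=e^\top C_te$. Given $\F_t$, the variable $(1+1/t)^{-\beta}c_{t+1}$ has the law of $|x+B_\tau|^2$, where $B$ is a Brownian motion in $\R^N$, $x=E_t^\top(I-K_tS_{t+1})^\top e$ and $N\tau=|K_t^\top e|^2$. Its mean is
\[
|x|^2+N\tau=c_t-e^\top K_t(S_{t+1}C_tS_{t+1}^\top+I)K_t^\top e\le c_t-N\tau .
\]
By It\^o's formula and H\"older's inequality, the $L^k$ norm of $|x+B_\tau|^2$ has $\tau$-derivative at most $N+2k-2$. For $k=1,\dots,15$ this is at most $2N$, so the norm is at most $|x|^2+2N\tau\le c_t$. Hence $(t^{-\beta}c_t)^k$ is a supermartingale.

Let $s$ be large and $2s\le t\le4s$. Split $[s,t]$ into $16$ nearly equal intervals $[i,i']$. On each of them, \eqref{eq:first} and Assumption~\ref{ass} give $\E[c_{i'}\mid\F_i]\le c/s$. By the Cauchy--Schwarz inequality,
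\[
\E[c_{i'}^{(k+1)/2}\mid\F_i]\le c\,s^{-1/2}c_i^{k/2},\qquad k=0,\dots,15 .
\]
Chaining these bounds and summing over a basis of vectors $e$ gives $\E[\chi_t^8\mid\F_s]\le c$.

Thus $Y_k=\sum_{2^k<t\le2^{k+1}}\chi_t^4/t$ satisfies $\E[Y_k^2\mid\F_{2^{k-1}}]\le c$. The martingale strong law, applied to even and odd $k$ separately, gives the second claim. The maximal inequality for the supermartingale $t^{-\beta}\tr C_t$ gives $\PP(\max_{2^k\le t\le2^{k+1}}\chi_t>k^2)\le ck^{-2}$, and the first claim follows from the Borel--Cantelli lemma.
\end{proof}

We follow two vectors at once. The first is the rescaled error $y_t=\sqrt t\,\bar z_t$, for which we set $\iota=1$. For the second, fix $t_1$ and a unit vector $e\in\R^p$ with $S_{t_1+1}^\top e\ne0$, and define
\begin{equation}\label{eq:hom}
m_{t_1+1}=K_{t_1}e\neq0,\qquad m_{t+1}=(I+C_tA_{t+1})^{-1}m_t .
\end{equation}
In this case $y_t=\sqrt t\,m_t$ and $\iota=0$, and times $t\le t_1$ are ignored. In both cases let
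\[
(v_t,r_t)=\frac{(y_t,\iota)}{\sqrt{\iota+|y_t|^2}},\qquad\Xi_t=(X_t,v_t,r_t)\in\mathcal X=\R^{d\times N}\times\mathbb S^{d}.
\]
Let $\mu_T$ be the probability measure proportional to $\sum_{t\le T}t^{-1}\delta_{\Xi_t}$. In the time $s=\log t$, the formal limit of \eqref{eq:rec} is
\begin{equation}\label{eq:sde}
dX=\Big(\frac{1+\beta}2-V\Big)X\,ds+N^{-1/2}V\,dW,\qquad dy=\Big(\frac12-V\Big)y\,ds+\iota\sigma V\,dB,
\end{equation}
where $V=XX^\top$ and $W,B$ are independent standard Brownian motions.

The drift of $\chi=\tr V$ is $(1+\beta)\chi-\tr V^2$, so there is no explosion. The first equation has the form $dX=X\,dY$ for a continuous semimartingale $Y$, so the rank of $X$ is constant. The second is linear in $(y,\iota)$. Hence \eqref{eq:sde} induces a diffusion on $\mathcal X$ with smooth coefficients, which preserves the sets $\{r=0\}$ and $\{r>0\}$. Let $\mathcal L$ be its generator. Let $\mathcal L_{A'}$ be the generator obtained on replacing $V$ by $VA'$ in the drifts and by $V(A')^{1/2}$ in the noise terms. It is affine in $A'$.

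The next lemma follows the approach of \cite{LP02} to schemes with decreasing steps.

\begin{lem}[Averaging]\label{lem:avg}
Almost surely, for every continuous $\varphi:\mathcal X\to\R$ with $|\varphi|\le c(1+\chi^2)$,
\begin{equation}\label{eq:avg}
\sum_{t\le T}t^{-1}\varphi(\Xi_t)(A_{t+1}-I)=o(\log T).
\end{equation}
Moreover $(\mu_T)$ is tight, the integrals of such $\varphi$ converge along weakly convergent subsequences, and every limit point $\mu$ is invariant for \eqref{eq:sde} and has $\mu(\chi^4)<\infty$.
\end{lem}
\begin{proof}
Almost surely $\chi_t$, $\|Z_t\|$ and $|\eta_t|$ are $\mathcal O(\log^2t)$. For $f\in C_c^\infty(\mathcal X)$, a second order Taylor expansion of \eqref{eq:rec} in $t^{-1/2}$ therefore gives
\begin{equation}\label{eq:taylor}
f(\Xi_{t+1})-f(\Xi_t)=t^{-1}\mathcal L_{A_{t+1}}f(\Xi_t)+D_{t+1}+\mathcal O(t^{-5/4})\quad\text{a.s.}
\end{equation}
Here $D_{t+1}$ consists of the linear and the centered quadratic terms in $(Z_{t+1},\eta_{t+1})$. It is a martingale difference with conditional variance at most $c/t$.

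Let first $\varphi\in C_c^\infty$, and cut time at the points $(1+\delta)^k$. The sum of $t^{-1}(A_{t+1}-I)$ over the $k$th block tends to $0$, by summation by parts. So this block contributes at most $o(1)+c\delta\,\omega_k$ to \eqref{eq:avg}, where $\omega_k$ is the oscillation of $\varphi(\Xi_t)$ on the block. By \eqref{eq:taylor}, $\omega_k\le c\delta+c\min(M_k,1)+o(1)$, where $M_k$ is the largest absolute partial sum of the $D_{t+1}$ in the block. By Doob's inequality, $M_k$ has conditional mean at most $c\sqrt\delta$. The martingale strong law gives $\limsup k^{-1}(\omega_1+\dots+\omega_k)\le c\sqrt\delta$. Letting $\delta\to0$ proves \eqref{eq:avg} for this $\varphi$.

Lemma~\ref{lem:mom} says that $\sup_T\mu_T(\chi^4)<\infty$. This gives tightness and uniform integrability, and extends \eqref{eq:avg} from a countable dense family to all the stated $\varphi$.

Summing \eqref{eq:taylor} and using \eqref{eq:avg} gives $\mu_T(\mathcal Lf)\to0$. This holds first for a countable family of $f$, and then for all $f\in C_c^\infty$ by approximation in $C^2$. So $\mu(\mathcal Lf)=0$ for all such $f$. By Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK86}, a probability measure with this property is invariant when the martingale problem is well posed, as it is here.
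\end{proof}

Call an invariant probability measure \emph{regular} if $\chi^4$ is integrable and $V\succ0$ almost surely. We next show that the ensemble does not collapse too fast in any direction. The argument is of the type used in stochastic persistence \cite{Be18}. From now on $n=N+d+2$.

\begin{lem}[No loss of rank]\label{lem:rank}
Almost surely every limit point $\mu$ of $(\mu_T)$ is regular.
\end{lem}
\begin{proof}
Write $E_t=C_t^{1/2}O$, where $OO^\top=I$. Put $H=S_{t+1}C_t^{1/2}$, $M=H^\top H$ and $\Pi=C_t^{-1}/\tr C_t^{-1}$. By \eqref{eq:rec},
\[
\frac{\tr V_{t+1}^{-1}}{\tr V_t^{-1}}=(1+1/t)^{-1-\beta}\tr\big[\Pi(I+M)\Omega^{-1}(I+M)\big],
\]
where
\[
\Omega=(O+N^{-1/2}H^\top Z_{t+1})(O+N^{-1/2}H^\top Z_{t+1})^\top=I+\Omega_1+\Omega_2
\]
and $\Omega_i$ is homogeneous of degree $i$ in $Z_{t+1}$. Given $\F_t$, we have $\E\Omega_2=M$ and $\E\Omega_1^2=N^{-1}((d+2)M+(\tr M)I)$. Expand $\Omega^{-1}=I-\Omega_1-\Omega_2+\Omega_1^2+\cdots$. Since $\Pi\succeq0$ has trace one, almost surely
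\[
\frac{\tr V_{t+1}^{-1}}{\tr V_t^{-1}}-1=\frac1t\Big(\frac{\tr(V_tA_{t+1})}N-1-\beta+\frac nN\frac{\tr A_{t+1}}{\tr V_t^{-1}}\Big)+D_{t+1}+\mathcal O(t^{-5/4}).
\]
Here $D_{t+1}$ is a martingale difference with conditional variance at most $c(1+\chi_t^2)/t$.

Let $g_\delta=\delta\tr V^{-1}/(1+\delta\tr V^{-1})$. It extends continuously to $\mathcal X$, with value $1$ on $\partial=\{\det V=0\}$. The increment of the nonnegative sequence $\log(1+\delta\tr V_t^{-1})$ is at most $g_\delta(\Xi_t)$ times the last display. Sum over $t\le T$ and divide by $\log T$. The martingale term vanishes in the limit by Lemma~\ref{lem:mom}, and Lemma~\ref{lem:avg} gives
\[
0\le\mu\big(g_\delta\,(\chi/N-1-\beta)\big)+c\delta .
\]
Suppose that $\mu(\partial)>0$, and let $\mu'=\mu(\cdot\mid\partial)$. Letting $\delta\to0$ along a sequence gives $\mu'(\chi)\ge(1+\beta)N$. But $\mu'$ is invariant, because the rank is preserved, and therefore
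\[
(1+\beta)\mu'(\chi)=\mu'(\tr V^2)\ge\mu'(\chi)^2/(d-1).
\]
This contradicts $N\ge d$.
\end{proof}

Under \eqref{eq:sde}, the drift of $\log(\iota+|y|^2)$ is
\[
h=|v|^2-2v^\top Vv+\sigma^2r^2\big(\tr V^2-2|Vv|^2\big).
\]
We obtain a formula of Khasminskii type \cite{Kh67}.

\begin{lem}[Growth of the error]\label{lem:growth}
Almost surely $\log(\iota+|y_T|^2)/\log T=\mu_T(h)+o(1)$. Every regular $\mu$ carried by $\{r\ge0\}$ satisfies $\mu(h)=\mu(h1_{\{r=0\}})$.
\end{lem}
\begin{proof}
The expansion \eqref{eq:taylor} also applies to $\log(\iota+|y_t|^2)$, with conditional variances at most $c(1+\chi_t^4)/t$. The first claim follows from Lemmas~\ref{lem:mom} and~\ref{lem:avg}.

For the second, start \eqref{eq:sde} from the invariant measure $\mu(\cdot\mid r>0)$, with $\iota=1$ and $y=v/r$. Then $\log(1+|y_s|^2)$ is stationary. It differs from $\int_0^sh$ by its initial value and a martingale of variance $\mathcal O(s)$. Hence $s^{-1}\int_0^sh\to0$ in probability. By stationarity these averages are uniformly integrable, so their common mean is zero.
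\end{proof}

\section{Convergence analysis: proof of the main results}\label{sec:main}
The operators $S_t$ have now disappeared from the problem, and it remains to prove the following statement.

\begin{prop}\label{prop:stat}
Fix $\beta$, and let $d\to\infty$ with $J>d$ and $d/J\to\gamma\in[0,1]$. For each $d$ let $\nu_d$ be a regular invariant measure.
\begin{itemize}
\item[(a)] $\tr V/d\to1/\zeta$ in $\nu_d$-probability.
\item[(b)] If $\nu_d(r=0)=1$, then $\nu_d(h)\to1-\lambda$.
\item[(c)] If $\nu_d(r>0)=1$ and $\lambda>1$, then $|v/r|^2/d\to\mathcal E$ in $\nu_d$-probability.
\end{itemize}
\end{prop}

The spectrum of $V$ alone does not determine the answer. The error survives longest in the directions where the gain is small, and these directions keep turning. We shall see that the error moves through the spectrum like a Markov process that is killed at a rate proportional to the gain. The matrix $-\HH$ is the generator of the killed process.

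\subsection{The spectrum of the covariance}
When $V\succ0$, equation \eqref{eq:sde} gives
\[
dV=((1+\beta)V-V^2)\,ds+N^{-1/2}\big(V\,dW\,V^{1/2}+V^{1/2}dW^\top V\big)
\]
for a $d\times d$ Brownian motion $W$. This is a Riccati diffusion in the sense of \cite{BD19}. Its quadratic variation satisfies $dV\,V^{-1}dV=N^{-1}((d+2)V^2+\chi V)\,ds$. Put $Q=(\zeta V)^{-1}$ and take $\zeta$ as the new unit of time. By It\^o's formula, with new independent Brownian motions,
\begin{equation}\label{eq:Q}
\begin{aligned}
dQ&=\Big[\frac nNI+\Big(\frac{\tr Q^{-1}}N-1-\gamma\Big)Q\Big]ds+N^{-1/2}\big(Q^{1/2}dW+dW^\top Q^{1/2}\big),\\
dy&=\Big(\frac\zeta2-Q^{-1}\Big)y\,ds+\iota\sigma\zeta^{-1/2}Q^{-1}dB .
\end{aligned}
\end{equation}
Let $b=\sqrt{\gamma(1+\gamma)}$, $x_\pm=1+2\gamma\pm2b$ and $\Sigma=[x_-,x_+]\subset(0,\infty)$. The relevant Marchenko--Pastur law is
\[
\varpi(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma x}\,1_\Sigma(x)\,dx,
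\]
with $\varpi=\delta_1$ if $\gamma=0$. It satisfies $\varpi(x^{-1})=1$.

We use three facts about an $n\times d$ standard Gaussian matrix $G$.
\begin{itemize}
\item The spectral distribution of $G^\top G/N$ converges to $\varpi$ in probability \cite{MP67}.
\item All singular values of $G$ lie within $\sqrt d+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{DS01}.
\item For $x\ge1$, $\PP\big(\|(G^\top G)^{-1}\|^{1/2}\ge xe\sqrt n/(N+3)\big)\le x^{-N-3}$ \cite[Proposition 10.4]{HMT11}.
\end{itemize}
So the extreme eigenvalues of $G^\top G/N$ tend to $x_\pm$. Each fixed moment of the norm of this matrix, and of its inverse, is bounded for large $d$.

\begin{lem}\label{lem:spec}
For each $k$ there are $c_k$ and $d_k$ such that, for $J>d\ge d_k$, every solution of \eqref{eq:Q} with $Q_0\succ0$ satisfies
\begin{equation}\label{eq:Qmom}
\limsup_{L\to\infty}\frac1L\int_0^L\big(\|Q_s\|^k+\|Q_s^{-1}\|^k\big)\,ds\le c_k\quad\text{a.s.}
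\end{equation}
The same bound holds for the expectation under $\nu_d$. In $\nu_d$-probability, the spectral distribution of $Q$ tends to $\varpi$ and its extreme eigenvalues tend to $x_\pm$.
\end{lem}
\begin{proof}
Let $\dot\rho=1+(N^{-1}\tr Q^{-1}-1-\gamma)\rho$ with $\rho_0=1$, so that $\rho\ge1/2$. In the time $\tau=\int ds/\rho$, the matrix $\tilde Q=Q/\rho$ solves
\[
d\tilde Q=\big(\tfrac nNI-\tilde Q\big)d\tau+N^{-1/2}\big(\tilde Q^{1/2}d\tilde W+d\tilde W^\top\tilde Q^{1/2}\big).
\]
This is a Wishart process \cite{Bru91}. It remains nonsingular, and has the law of $G_\tau^\top G_\tau/N$, where $G_\tau$ is an $n\times d$ matrix of independent Ornstein--Uhlenbeck processes with invariant law $\mathcal N(0,1)$. Moreover
\[
\frac{d\log\rho}{d\tau}=\alpha-(1+\gamma)\rho,\qquad\alpha=1+\tr(G^\top G)^{-1}.
\]
So $\rho$ is bounded on bounded $\tau$-intervals, and hence $\tau\to\infty$ as $s\to\infty$.

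Write $\langle\cdot\rangle$ for the upper limit of $\tau$-averages. By the ergodic theorem, for an integrable function of $G$ it equals the Gaussian expectation. We have
\[
\frac d{d\tau}\frac{\rho^k}k\le\frac{\alpha^{k+1}-\rho^{k+1}}{k+1},\qquad
\frac d{d\tau}(\rho-\log\rho)\le\frac{(\alpha-1-\gamma)^2-(\rho-1)^2}2 .
\]
Hence $\langle\rho^{k+1}\rangle\le\E\alpha^{k+1}$ and $\langle(\rho-1)^2\rangle\le\E(\alpha-1-\gamma)^2$. Each diagonal entry of $(G^\top G)^{-1}$ is the reciprocal of a chi-square variable with $N+3$ degrees of freedom. It has mean $1/J$ and standard deviation $\mathcal O(N^{-3/2})$. Therefore $\E(\alpha-1-\gamma)^2\to0$.

Since $ds=\rho\,d\tau$, the upper limit of the $s$-averages of any $f\ge0$ is at most $2\langle\rho^2\rangle^{1/2}\langle f^2\rangle^{1/2}$. As $Q=\rho\tilde Q$, this gives \eqref{eq:Qmom}. Now take for $f$ the indicator of the event that $\rho$ is not close to $1$, or that the spectral distribution or extreme eigenvalues of $\tilde Q$ are not close to their limits. This event occupies a fraction of time that vanishes as $d\to\infty$. Birkhoff's theorem transfers both conclusions to $\nu_d$.
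\end{proof}

\subsection{The motion through the spectrum}
If $U$ is a polynomial in $Q$, then $dQ\,U\,dQ=N^{-1}((\tr U)Q+\tr(QU)I+2QU)\,ds$. Apply this to the powers of $Q$, and let $x_1,\dots,x_d$ be the eigenvalues of $Q$. We find that for a polynomial $f$ the drift of the matrix $f(Q)$ is $(\mathcal K_df)(Q)$, where
\[
\mathcal K_df(x)=\Big[\frac nN+\Big(\frac{\tr Q^{-1}}N-1-\gamma\Big)x\Big]f'(x)+\frac1N\sum_{i=1}^d(x+x_i)f[x,x,x_i]+\frac{xf''(x)}N .
\]
Here $f[x,x,x']=(f(x')-f(x)-f'(x)(x'-x))/(x'-x)^2$, which is a polynomial in $(x,x')$. By Lemma~\ref{lem:spec},
\begin{equation}\label{eq:Kconv}
\nu_d\big(\|(\mathcal K_df-\mathcal Kf)(Q)\|\big)\to0,
\end{equation}
where
\[
\mathcal Kf(x)=(1+\gamma-x)f'(x)+\gamma\int(x+x')f[x,x,x']\,\varpi(dx').
\]
Markov processes on the spectrum of this kind go back to Biane \cite{Bi98}. See \cite{CDM05} for free Wishart processes, and \cite{CD01} for the role of Chebyshev polynomials. We prove the facts that we need. Below, $\|\cdot\|_\infty$ is the norm of $C(\Sigma)$.

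\begin{lem}\label{lem:semi}
The closure of $\mathcal K-2/x$, defined on polynomials, generates a positive semigroup $\mathcal P_s$ on $C(\Sigma)$. There is $c=c(\gamma)$ such that
\begin{equation}\label{eq:FK}
c^{-1}e^{-\theta s}\le\mathcal P_s1(x)\le c\,e^{-\theta s},\qquad x\in\Sigma,\ s\ge0 .
\end{equation}
Moreover $\varpi(\mathcal P_s1)=[e^{-s\HH}]_{00}$ and, if $\lambda>1$,
\begin{equation}\label{eq:E}
\mathcal E=\zeta^{-1}\int_0^\infty e^{\zeta s}\,\varpi(x^{-2}\mathcal P_s1)\,ds .
\end{equation}
\end{lem}
\begin{proof}
If $\gamma=0$, then $\Sigma=\{1\}$, $\mathcal P_s=e^{-2s}$ and $\theta=2$, and everything is immediate. Let $\gamma>0$. On $\Sigma$, the Hilbert transform of $\varpi$ is $\mathrm{p.v.}\int\varpi(dx')/(x-x')=(x-1)/(2\gamma x)$. The terms containing $f'(x)$ therefore cancel, and
\[
\mathcal Kf(x)=\gamma\ \mathrm{p.v.}\!\int(x+x')\frac{f(x')-f(x)}{(x'-x)^2}\,\varpi(dx'),\qquad x\in\Sigma .
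\]
The truncated integrals converge boundedly, because the density of $\varpi$ is H\"older continuous on $\R$. So $\mathcal K$ satisfies the positive maximum principle and is symmetric in $L^2(\varpi)$.

Also $\mathcal Kx^k=-kx^k+{}$terms of lower degree. Hence $1-\mathcal K$ maps the polynomials onto themselves, and by the Hille--Yosida theorem the closure of $\mathcal K$ generates a Markov semigroup. Adding the bounded potential $-2/x$ gives $\mathcal P_s$. By Trotter's formula,
\begin{equation}\label{eq:sand}
e^{-2s/x_-}e^{s\mathcal K}f\le\mathcal P_sf\le e^{s\mathcal K}f\qquad\text{for }f\ge0 .
\end{equation}

By symmetry and triangularity, the orthonormal polynomials $p_k$ of $\varpi$ satisfy $\mathcal Kp_k=-kp_k$. With $x=1+2\gamma+2b\cos\phi$, they are
\[
p_k=\frac{\sin(k+1)\phi+q\sin k\phi}{\sin\phi}.
\]
In this basis, multiplication by $x$ is the tridiagonal matrix $\mathsf X$ with diagonal $(1+\gamma,1+2\gamma,1+2\gamma,\dots)$ and off-diagonal entries $b$. Direct multiplication shows that $(\mathsf X^{-1})_{jk}=(-q)^{|j-k|}$. Thus in the basis $(-1)^kp_k$ the operator $-\mathcal K+2/x$ is exactly $\HH$, and $\mathcal P_s$ is the restriction of $e^{-s\HH}$ to $C(\Sigma)$. The function $x^{-2}$ has the coefficients $\sum_jq^{|k-j|}q^j=(k+1+\gamma)q^k$, which gives \eqref{eq:E}.

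Since $\|p_k\|_\infty\le2k+1$, the kernel $\sum_ke^{-ks_0}p_k(x)p_k(x')$ of $e^{s_0\mathcal K}$ lies in $[1/2,2]$ when $s_0$ is large. By \eqref{eq:sand}, $\mathcal P_{s+s_0}1(x)$ is then comparable to $\varpi(\mathcal P_s1)$, uniformly in $x$ and $s$. This quantity is at most $e^{-\theta s}$. For the lower bound, take a polynomial $f$ that is not orthogonal to the ground state of $\HH$. By positivity,
\[
\|f\|_\infty^2\,\varpi(\mathcal P_s1)\ge\varpi(f\,\mathcal P_sf)\ge c^{-1}e^{-\theta s}.
\]
This proves \eqref{eq:FK} for $s\ge s_0$. For $s\le s_0$ it follows from \eqref{eq:sand}.
\end{proof}

\subsection{The error in equilibrium}
Start \eqref{eq:Q} from $\nu_d$. Take $\iota=0$ and $y_0=v$ in case (b), and $\iota=1$ and $y_0=v/r$ in case (c). Put $Y_s=|y_s|^2/d$.

\begin{lem}\label{lem:lln}
Fix $L>0$. Let $f_s=e^{\zeta(L-s)}\mathcal P_{L-s}1$ and $\mathcal E_L=\zeta^{-1}\int_0^L\varpi(x^{-2}f_s)\,ds$. Then $\E[Y_L/(\iota+Y_0)]$ is bounded as $d\to\infty$. For every $\epsilon>0$, with probability tending to one,
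\[
(\min_\Sigma f_0)Y_0-\epsilon(\iota+Y_0)\le Y_L-\iota\mathcal E_L\le(\max_\Sigma f_0)Y_0+\epsilon(\iota+Y_0).
\]
\end{lem}
\begin{proof}
The drift of $Y$ is at most $\zeta Y+2\iota\zeta^{-1}\|Q^{-1}\|^2$. By Lemma~\ref{lem:spec} and Fatou's lemma, $\E[Y_\tau/(\iota+Y_0)]$ is bounded uniformly in large $d$ and in stopping times $\tau\le L$. This proves the first claim, and shows that $Y^*=\sup_{s\le L}Y_s/(\iota+Y_0)$ is bounded in probability.

The path $f_s$ is continuously differentiable in $C(\Sigma)$ and continuous in the graph norm of the generator. It solves $\partial_sf+(\mathcal K-2/x+\zeta)f=0$. Fix $\delta>0$. Approximate $f_s$ by polynomials in the graph norm at the points of a fine grid, and interpolate linearly. This gives polynomials $F_s$ of bounded degree, with $F_L=1$, such that for almost every $s$
\[
\|F_s-f_s\|_\infty\le\delta,\qquad\|\partial_sF_s+(\mathcal K-2/x+\zeta)F_s\|_\infty\le\delta .
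\]
Since $W$ and $B$ are independent, the process $\Psi_s=d^{-1}y_s^\top F_s(Q_s)y_s$ has the drift
\[
d^{-1}y^\top\big[\partial_sF+(\mathcal K_d-2/x+\zeta)F\big](Q)\,y+\iota\sigma^2\zeta^{-1}d^{-1}\tr\big(Q^{-2}F(Q)\big).
\]
By \eqref{eq:Kconv} and Lemma~\ref{lem:spec}, the matrix in the first term has expected operator norm at most $\delta+o(1)$. So the time integral of this term is bounded by $(\iota+Y_0)Y^*$ times a variable of mean at most $L\delta+o(1)$. By Lemma~\ref{lem:spec}, the integral of the second term converges in probability to $\iota(\mathcal E_L+\mathcal O(\delta))$.

For adapted vectors $e,e'$, the quadratic variation of $e^\top dQ\,e'$ is at most $4N^{-1}\|Q\||e|^2|e'|^2ds$. Hence the martingale part of $\Psi$ has quadratic variation at most
\[
\frac cd\,(\iota+Y_0)^2(1+Y^*)^2\int_0^L\big(\|Q_s\|+\|Q_s^{-1}\|\big)^k\,ds,
\]
with $c$ and $k$ independent of $d$. After division by $\iota+Y_0$, this martingale tends to zero in probability.

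Finally $\Psi_L=Y_L$. With probability tending to one, $\Psi_0$ lies between $(\min f_0-2\delta)Y_0$ and $(\max f_0+2\delta)Y_0$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Part (a) follows from Lemma~\ref{lem:spec} and $\varpi(x^{-1})=1$.

In case (b), $\log(Y_L/Y_0)=\int_0^L(\zeta-2v^\top Q^{-1}v)\,ds$. This variable has mean $\zeta L\,\nu_d(h)$, and it is bounded in $L^2$ by Lemma~\ref{lem:spec}. By Lemma~\ref{lem:lln} and \eqref{eq:FK}, with probability tending to one it is within $c$ of $(\zeta-\theta)L$, where $c$ does not depend on $L$. Thus $\limsup_d|\nu_d(h)-(1-\lambda)|\le c/(\zeta L)$, and we let $L\to\infty$.

In case (c), $\theta>\zeta$ and $Y$ is stationary. We first show that $Y_0$ is bounded in probability. Choose $L$ with $\max f_0\le1/8$, and let $R=4(\mathcal E+1)$ and $\xi_s=\log\max(Y_s,R)$. By Lemma~\ref{lem:lln}, $Y_L\le\frac12\max(Y_0,R)$ with probability tending to one. On that event,
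\[
\xi_L-\xi_0\le-(\log2)\,1_{\{Y_0\ge2R\}} .
\]
By the same lemma $\E e^{\xi_L-\xi_0}$ is bounded, so $(\xi_L-\xi_0)_+$ is uniformly integrable. Stationarity gives $\E[\xi_L\wedge k-\xi_0\wedge k]=0$ for every $k$, and Fatou's lemma gives $\E[\xi_L-\xi_0]\ge0$. It follows that $\PP(Y_0\ge2R)\to0$.

Now let $L$ be arbitrary. By Lemma~\ref{lem:lln} and \eqref{eq:FK}, $|Y_L-\mathcal E_L|\le3Rc\,e^{(\zeta-\theta)L}$ with probability tending to one. Since $Y_L$ has the law of $Y_0$, and $\mathcal E_L\to\mathcal E$ as $L\to\infty$, this proves (c).
\end{proof}

\subsection{Proofs of the theorems}
By compactness of $[0,1]$ and continuity in $\gamma$, the limits in Proposition~\ref{prop:stat} hold uniformly over $J>d$ and over regular measures, with $\gamma$ replaced by $d/J$. In part (c) this requires $\lambda\ge1+\varepsilon$. In particular, for $d\ge d_0(\beta,\varepsilon)$, Lemma~\ref{lem:growth} shows that every regular $\mu$ carried by $\{r\ge0\}$ satisfies
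\begin{equation}\label{eq:key}
\big|\mu(h)-(1-\lambda)\,\mu(r=0)\big|\le\tfrac\varepsilon2\,\mu(r=0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The bound on $C_t$ is in Lemma~\ref{lem:mom}. Lemmas~\ref{lem:avg}--\ref{lem:growth} and \eqref{eq:key}, applied with $\iota=1$, give the upper bound on the limit points. Applied with $\iota=0$, they show that the sequence \eqref{eq:hom} satisfies
\[
\liminf_{T\to\infty}\frac{\log(T|m_T|^2)}{\log T}\ge1-\lambda-\varepsilon .
\]
The covariances do not depend on the $\eta_t$. So by \eqref{eq:rec}, $\bar z_T=\xi m_T+m'_T$, where $\xi=e^\top\eta_{t_1+1}\sim\mathcal N(0,\sigma^2)$ is independent of $(m_T,m_T')$. Hence $\PP(|\bar z_T|\le k^{-2}|m_T|)\le k^{-2}$. The Borel--Cantelli lemma gives the lower bound along $T=2^k$.

By Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality, $\sum_{2^k<t\le2^{k+1}}|h(\Xi_t)|/t=\mathcal O(\sqrt k)$. So $\mu_T(h)$ varies by $o(1)$ over a dyadic block, and Lemma~\ref{lem:growth} extends the lower bound to all $T$.
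\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Take $\iota=1$. By Lemma~\ref{lem:growth}, every limit point $\mu$ has $\mu(h)\ge0$. So \eqref{eq:key} forces $\mu(r=0)=0$. Consider the closed subset of $\{r\ge0\}$ on which $r=0$, or $|\,|v/r|^2/d-\mathcal E|\ge\varepsilon$, or $|\tr V/d-1/\zeta|\ge\varepsilon$. For large $d$ its $\mu$-measure is at most $\varepsilon$, by Proposition~\ref{prop:stat}. The portmanteau theorem gives the bound on the density.

By \eqref{eq:E}, $\mathcal E\ge\zeta^{-1}x_+^{-2}\int_0^\infty e^{\zeta s}[e^{-s\HH}]_{00}\,ds$. The integrand is continuous in $\gamma$. By \eqref{eq:FK}, it is bounded away from zero when $\theta=\zeta$. Fatou's lemma gives $\mathcal E\to\infty$ as $\lambda\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kb}]
Multiply time by $2a$ and divide the state by $\sqrt{2a}$. The deviation matrix and the error then solve \eqref{eq:sde} exactly, with $\beta=0$ and $\iota=1$. The drift of $\chi$ is $\chi-\tr V^2\le d-\chi$, which bounds $\E\chi_s$.

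Let $\mu_s$ now be the occupation measure of $\Xi$ on $[0,s]$. By \eqref{eq:Qmom}, the family $(\mu_s)_{s\ge1}$ is almost surely tight in $\{V\succ0\}$, with $\mu_s(\chi^4)$ bounded. It\^o's formula and the martingale strong law give $\mu_s(\mathcal Lf)\to0$ for $f\in C_c^\infty$, and $s^{-1}\log(\iota+|y_s|^2)=\mu_s(h)+o(1)$. So all limit points are regular, and \eqref{eq:key} gives the upper bound.

It also gives $\liminf s^{-1}\log|m_s|^2\ge1-\lambda-\varepsilon$ for the solution $m$ with $\iota=0$ started from a unit eigenvector of the covariance of $y_0$. The corresponding coordinate $\xi$ of $y_0$ is Gaussian, and $y_s=\xi m_s+m_s'$ with $(m,m')$ independent of $\xi$. The lower bound follows as in the proof of Theorem~\ref{thm:rate}, with integer times in place of dyadic ones. The last assertion follows from the monotonicity of $\lambda$, which we prove next.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
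Let $0\le q'<1$. Conjugate $\HH$ by $\diag(e^{\mathrm ik\phi})$ and average over $\phi$ against the Poisson kernel with parameter $q'$. This replaces $q$ by $qq'$, and it cannot lower the bottom of the spectrum. Hence $\theta$ is nonincreasing in $\gamma$. Clearly $\theta(0)=2$. For $\gamma=1$ we have $(\mathcal K-2/x)x=-x$, and $x$ is positive on $\Sigma$, so \eqref{eq:FK} gives $\theta(1)=1$.

Thus $\lambda$ decreases strictly and continuously from $2(1+\beta)$ at $\gamma=0$ to $(1+\beta)/2$ at $\gamma=1$. This gives a unique $\gamma_*\in(0,1)$, and (i)--(iii) follow from Theorem~\ref{thm:rate}.

It remains to locate $\gamma=\gamma_*$. Let $f$ be the ground state in the basis $(p_k)$, and put $g_k=(k-1-\gamma)f_k$. Then $g\in\ell^2\setminus\{0\}$ and $\mathsf Xg+2f=0$. So $g$ is annihilated by the tridiagonal matrix with off-diagonal entries $b$ and diagonal
\[
a_0=1+\gamma-\frac2{1+\gamma},\qquad a_k=1+2\gamma+\frac2{k-1-\gamma}\quad(k\ge1).
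\]
The block $k\ge2$ is positive definite. The corner entry of its inverse is the continued fraction $R=1/(a_2-b^2/(a_3-b^2/(a_4-\cdots)))$. All its denominators are at least $1+\gamma$, so $1/a_2\le R\le1/(a_2-\gamma)$ and $0<b^2R\le\gamma$. Eliminating this block gives $a_0(a_1-b^2R)=b^2$, that is,
\begin{equation}\label{eq:crit}
b^2R=\psi(\gamma):=1+2\gamma-\frac2\gamma+\frac{\gamma(1+\gamma)^2}{2-(1+\gamma)^2}.
\end{equation}
On $(\sqrt2-1,1)$ we have $\psi\le1-2/\gamma<0$, which is impossible. On $(0,\sqrt2-1)$ the function $\psi$ is increasing, with $\psi(0.35)<0$ and $\psi(0.36)>0.59$. So $0.35<\gamma_*<0.36$, and the bounds on $R$ then give $0.09<b^2R<0.12$. Since $\psi(0.355)<0.06$ and $\psi(0.3558)>0.13$, we conclude that $0.355<\gamma_*<0.3558$. Hence $2.81<\kappa_*<2.82$.
\end{proof}

\section{Numerical values}\label{sec:num}
Solving \eqref{eq:crit} numerically gives $\kappa_*\approx2.813$. The table shows rounded values of the formulas \eqref{eq:lambda} for $\beta=0$. They are evaluations of the limiting expressions, not simulations of the filter.
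\begin{center}
\begin{tabular}{l|ccccc}
$J/d$&$1$&$2$&$3$&$4$&$10$\\ \hline
$\lambda$&$0.50$&$0.83$&$1.03$&$1.18$&$1.56$\\
squared error in units of $d/t$, $\mathcal E$&--&--&$7.8$&$2.03$&$1.15$\\
ensemble variance in units of $d/t$, $1/\zeta$&--&--&$0.75$&$0.80$&$0.91$
\end{tabular}
\end{center}
With $2d$ members the squared error decays roughly like $t^{-0.83}$. With $3d$ members the rate is correct, but the ensemble understates the squared error by a factor of about ten. With $4d$ members the squared error is still twice that of the exact filter.

\section{Conclusion}\label{sec:conc}
For linear dynamic inverse problems in high dimension, the convergence exponent of the EnKF with perturbed observations is determined by $J/d$ and by the inflation. Without inflation, the statistical rate requires about $2.81$ members per unknown, whatever the admissible sequence of operators. The effect is caused by the perturbations, since for this model a square root filter reproduces the Kalman recursion as soon as $J>d$. Several questions remain open.
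\begin{itemize}
\item How fast does the critical ratio approach $\kappa_*$ as $d$ grows, and how many observations are needed before the asymptotic rate is visible?
\item Does the same threshold hold for smooth nonlinear operators, once the ensemble is near the truth?
\item How does the threshold in Theorem~\ref{thm:kb} change under model noise, unequal growth rates or localization?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AS24} O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. \emph{Inf. Inference}, 13, 2024.
\bibitem{Be18} M. Bena\"im. Stochastic persistence. arXiv:1806.08450, 2018.
\bibitem{Bi98} P. Biane. Processes with free increments. \emph{Math. Z.}, 227, 1998.
\bibitem{BD19} A. N. Bishop and P. Del Moral. On the stability of matrix-valued Riccati diffusions. \emph{Electron. J. Probab.}, 24, 2019.
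\bibitem{BD23} A. N. Bishop and P. Del Moral. On the mathematical theory of ensemble (linear-Gaussian) Kalman--Bucy filtering. \emph{Math. Control Signals Systems}, 35, 2023.
\bibitem{BDKR19} A. N. Bishop, P. Del Moral, K. Kamatani and B. R\'emillard. On one-dimensional Riccati diffusions. \emph{Ann. Appl. Probab.}, 29, 2019.
\bibitem{BSWW19} D. Bl\"omker, C. Schillings, P. Wacker and S. Weissmann. Well posedness and convergence analysis of the ensemble Kalman inversion. \emph{Inverse Problems}, 35, 2019.
\bibitem{Bru91} M.-F. Bru. Wishart processes. \emph{J. Theoret. Probab.}, 4, 1991.
\bibitem{BLE98} G. Burgers, P. J. van Leeuwen and G. Evensen. Analysis scheme in the ensemble Kalman filter. \emph{Mon. Wea. Rev.}, 126, 1998.
\bibitem{CD01} T. Cabanal-Duvillard. Fluctuations de la loi empirique de grandes matrices al\'eatoires. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 2001.
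\bibitem{CDM05} M. Capitaine and C. Donati-Martin. Free Wishart processes. \emph{J. Theoret. Probab.}, 18, 2005.
\bibitem{DS01} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, 2001.
\bibitem{DH23} P. Del Moral and E. Horton. A theoretical analysis of one-dimensional discrete generation ensemble Kalman particle filters. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{DNR26} P. Del Moral, B. Nasri and B. R\'emillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392, 2026.
\bibitem{EK86} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Ev94} G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.}, 99, 1994.
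\bibitem{FB07} R. Furrer and T. Bengtsson. Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants. \emph{J. Multivariate Anal.}, 98, 2007.
\bibitem{HMT11} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53, 2011.
\bibitem{HM98} P. L. Houtekamer and H. L. Mitchell. Data assimilation using an ensemble Kalman filter technique. \emph{Mon. Wea. Rev.}, 126, 1998.
\bibitem{ILS13} M. A. Iglesias, K. J. H. Law and A. M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems}, 29, 2013.
\bibitem{KMT15} D. Kelly, A. J. Majda and X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. \emph{Proc. Natl. Acad. Sci. USA}, 112, 2015.
\bibitem{Kh67} R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. \emph{Theory Probab. Appl.}, 12, 1967.
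\bibitem{LP02} D. Lamberton and G. Pag\`es. Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli}, 8, 2002.
\bibitem{MT18} A. J. Majda and X. T. Tong. Performance of ensemble Kalman filters in large dimensions. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem{MP67} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1, 1967.
\bibitem{vL99} P. J. van Leeuwen. Comment on ``Data assimilation using an ensemble Kalman filter technique''. \emph{Mon. Wea. Rev.}, 127, 1999.
\bibitem{WCT24} S. Weissmann, N. K. Chada and X. T. Tong. The ensemble Kalman filter for dynamic inverse problems. arXiv:2401.11948, 2024.
\end{thebibliography}
\end{document}
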